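# Precise queries collapse the embeddings learned by negative sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dippel et al. train query embeddings with a negative-sampling loss, which they motivate as maximizing the mutual information between linked queries. They explain the success of attention by how precisely it estimates the product behind a query. We ask how much of this precision survives in the minimizer of their loss. On every graph, the loss of an embedding in $\mathbb R^d$ has an explicit lower bound. It is attained only by sending all queries to the $2d$ vertices of one cross-polytope.

We prove that this statement is stable, with the optimal dependence on $d$, and then locate the collapse in the large-vocabulary AttEST model. If attention recovers the product with a small error $\zeta$, then for large $d$ the optimal embedding is at normalized mean squared distance $\Theta(\min\{1,\zeta\log d\})$ from a cross-polytope. Hence, once $\zeta\ll 1/\log d$, the optimal embedding is essentially a clustering into $2d$ classes, however much more the queries reveal.

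## 1 Introduction

A common way to predict links is to embed the nodes in $\mathbb R^d$ and score a pair by the sigmoid of its inner product. The embedding is trained to give high scores to edges and low scores to random pairs. This is the unsupervised objective of GraphSAGE [10].

Dippel et al. [8] apply it to search queries, which are linked when they lead to the same product. In their AttEST model a product is a point of the unit sphere, and a query is a noisy description of it. They derive the loss approximately from mutual information, and they argue that attention reduces the variance with which a query locates its product. Together these arguments suggest that, as the variance vanishes, the learned embedding should approach the product vector up to rotation and scale.

We ask whether it does, and show that it does not. Suppose, for example, that there are 60,000 equally popular products, that queries identify them perfectly, and that $d=300$. With independently sampled negatives, every minimizer of the loss uses just 600 vectors and assigns exactly 100 products to each.

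**Our results.** We find an exact lower bound for the loss on an arbitrary graph, with no constraint on the encoder or on the norms, and characterize equality (Theorem 1). We then show that an embedding with nearly this loss is close to a cross-polytope, at a linear rate and with an absolute constant (Theorem 2). The proof rounds the embedding to an orthonormal basis drawn from a determinantal process.

Our main result determines, up to absolute constants, how far the optimal AttEST embedding is from collapse (Theorem 3). Let $B$ be the total precision of the trigrams in a query. Attention recovers the product once $B\gg d$, while the optimal embedding collapses exactly when $B\gg d\log^2d$. For long queries, collapse also occurs within the class of attention-pooling networks (Corollary 2).

**Related work.** With separate word and context vectors and unrestricted dimension, negative sampling factorizes a shifted pointwise mutual information matrix [13]. Davison and Austern [6] describe the limits of node embeddings on graphon models and observe that a tied inner product can distort them. For the softmax contrastive loss, Wang and Isola [14] show that the negative term favors the uniform distribution on the sphere. The sigmoid loss studied here behaves very differently.

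Lee, Chang and Sohn [12] solve the sigmoid problem for $N$ pairs of unit vectors when $d\ge N$. Bangachev et al. [3] treat its zero-loss solutions when a bias and a temperature are trained. Alcala et al. [1] study softmax collapse with at most $2d$ classes. In our setting the number of products is unbounded, the norms are free, and the positive pairs are noisy.

The closest mathematical work concerns energies on a fixed sphere. Ehler and Okoudjou [9] show that orthonormal bases minimize the $p$-frame energy for $p<2$, and Bilyk et al. [4, 5] extend this to other potentials and prove discreteness results. We borrow their comparison with the quadratic frame potential. What we add is the treatment of free norms and of the graph term, the stability theorem, and the threshold. Our rounding lemma is similar in spirit to de la Salle's dimension-free orthogonalization theorem [7], which we do not use.

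## 2 Setting

Throughout, $d\ge2$, and $c,C,d_0$ denote positive absolute constants that may change from line to line.

### 2.1 Loss for link prediction

A graph is specified by a random linked pair $(q,q')$ whose endpoints have the same law. For a finite graph, take a uniformly random directed edge. Write $\mathbb E_+$ for the expectation over a linked pair and $\mathbb E_-$ for the expectation over two independent endpoints.

An encoder is any measurable map $v$ from nodes to $\mathbb R^d$. We abbreviate $v(q),v(q')$ to $v,v'$. With $\ell(x)=\log(1+e^{-x})$ and $0<\lambda\le d$, the loss is
$$L(v)=\mathbb E_+\,\ell(\langle v,v'\rangle)+\lambda\,\mathbb E_-\,\ell(-\langle v,v'\rangle).$$
The training loss of [8, Section 2.2] has $\lambda=1$. There the negatives are restricted to non-neighbors, which Lemma 6 shows to be immaterial for sufficiently sparse graphs. Define
$$h(x)=\log\cosh(x/2),\qquad s=\log(1+2d/\lambda),\qquad L^*=\lambda\log2+\ell(s)+\frac\lambda d h(s).$$

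### 2.2 Metric for collapse

We measure the distance of an embedding from a cross-polytope by
$$\Delta(v)=\min_{e_1,\dots,e_d}\ \mathbb E\,\min\Big\{1,\ \min_{j,\pm}\big\|v/\sqrt s\pm e_j\big\|^2\Big\},$$
where the outer minimum is over orthonormal bases. An embedding spread uniformly over a sphere has $\Delta\to1$ as $d\to\infty$.

### 2.3 Model

We use the AttEST model with a standard Gaussian vocabulary whose size tends to infinity. A product $p$ is uniform on the unit sphere of $\mathbb R^d$. Given $p$, a query consists of $k$ independent trigrams
$$t_i\sim\alpha_i\,\mathcal N(\beta_ip,I)+(1-\alpha_i)\,\mathcal N(0,I),\qquad \alpha_i\in(\tfrac12,1],\quad \beta_i\in(0,1].$$
A linked query is generated from a product $p'$ uniform in $\{\|p'-p\|\le\epsilon\}$, with $p'=p$ if $\epsilon=0$. Encoders see only the trigrams. In this model we take $\lambda=1$ and put
$$B=\sum_i\beta_i^2,\qquad \zeta=\sqrt{d/B}.$$
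The weighted average $\sum_i\beta_it_i/\sum_i\alpha_i\beta_i^2$ is unbiased for $p$ and has root mean squared error $\Theta(\zeta)$. We assume $\epsilon\le B^{-1/2}$, so that linked products are closer than the text can resolve.

## 3 Collapse: Theoretical Results

### 3.1 Minimizers of the loss

The starting point is the identity
$$\ell(-x)=\log2+x/2+h(x).\tag{1}$$
The derivation in [8] linearizes the log-sigmoid, which drops $h$. It is this term that causes the collapse. Put
$$F=\sqrt h,\qquad \psi(x)=\ell(x)+\frac{2\lambda}dF(s)F(x).$$

**Lemma 1.** *Let $a,a'>0$, $x\ge0$ and $|\tau|\le1$.*

1. $h(\sqrt{aa'})\ge F(a)F(a')$.
2. $h(x\tau)\ge\tau^2h(x)$. *If $x\ge\frac12$, the difference is at least $c\,h(x)\tau^2(1-\tau^2)$.*
3. $F(a)+F(a')\ge\big(2+c\log^2(a/a')\big)F(\sqrt{aa'})$.
4. $\psi(x)-\psi(s)\ge c\,\frac{\lambda s}d\min\{1,\log^2(x/s)\}$.

For a node, write $a=\|v\|^2$, $f=F(a)$ and $u=v/\|v\|$, with $u$ a fixed unit vector if $v=0$. For a pair, write $x=\sqrt{aa'}$ and $\tau=\langle u,u'\rangle$. Let $\Sigma=\mathbb E[f\,uu^\top]$.

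**Lemma 2 (Excess loss).** *If $L(v)<\infty$, then*
$$L(v)-L^*=\frac\lambda2\|\mathbb Ev\|^2+\lambda\Big\|\Sigma-\frac{F(s)}dI\Big\|_F^2+\lambda\,\mathbb E_-\big[h(x\tau)-ff'\tau^2\big]+\mathbb E_+J,\tag{2}$$
*where*
$$J=\big[\ell(x\tau)-\ell(x)\big]+\big[\psi(x)-\psi(s)\big]+\frac\lambda dF(s)\big[f+f'-2F(x)\big].$$
*Every bracket is pointwise nonnegative.*

**Theorem 1.** *On every graph, $L(v)\ge L^*$. Equality holds if and only if $v=v'$ almost surely for linked pairs and $v$ is uniformly distributed on $\{\pm\sqrt s\,e_j\}_{j\le d}$ for some orthonormal basis.*

*Proof.* The inequality follows from (2). Suppose equality holds. By Lemma 1, $J=0$ forces $x=s$, $a=a'$ and $\tau=1$. Thus $v=v'$ and $\|v\|^2=s$ almost surely.

The third term of (2) then forces $\tau\in\{0,\pm1\}$ almost surely for independent pairs, and hence for all pairs in the support. So the support lies on orthogonal axes. The second term gives each axis mass $1/d$, and the first balances the two signs. The converse follows directly from (1). ∎

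### 3.2 Dimension-free stability

**Lemma 3 (Rounding).** *Let $\nu$ be a finite measure on the unit sphere with $\int uu^\top d\nu=I+H-T$, where $H$ is symmetric and $T\succeq0$. Put*
$$\Gamma=\|H\|_F^2+\operatorname{tr}T+\iint\langle u,u'\rangle^2\big(1-\langle u,u'\rangle^2\big)\,d\nu\,d\nu .$$
*Then some orthonormal basis satisfies $\int\big(1-\max_j\langle u,e_j\rangle^2\big)\,d\nu\le C\Gamma$.*

**Theorem 2.** *On every graph, every encoder satisfies*
$$\Delta(v)\le C\,\frac d{\lambda s}\,\big(L(v)-L^*\big).$$

*Proof sketch.* The last term of (2) controls the norms. The second and third terms say that the directions are nearly isotropic and that pairs of them are nearly parallel or orthogonal. These are the hypotheses of Lemma 3. ∎

**Corollary 1.** *Suppose the nodes split into $2d$ parts of equal mass with a fraction $\eta$ of the links cut. Then every minimizer has $\Delta(v)\le Cd\eta/\lambda$.*

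*Proof.* Send each part to its own vertex. The excess loss is at most $\eta(\ell(-s)-\ell(s))=\eta s$. ∎

### 3.3 The collapse threshold in AttEST

Corollary 1 loses almost a factor of $d$ in the AttEST model. A better encoder assigns a query near a cell boundary the sum of the competing vertices.

**Lemma 4.** *If $\zeta\le c$, some encoder that depends only on the pooled vector $\sum_i\beta_it_i$ has*
$$L(v)-L^*\le C\,\zeta\,d^{C\zeta}\,\frac{\log^2d}{d}.$$

Conversely, isoperimetry forces a layer of uncollapsed queries between the cells.

**Lemma 5.** *If $d\ge d_0$ and $\zeta\le1$, every encoder with $L(v)-L^*\le\zeta d^{-3/4}$ has $\Delta(v)\ge c\min\{1,\zeta\log d\}$.*

**Theorem 3.** *In the AttEST model, let $d\ge d_0$ and $\zeta\le c$. Every encoder with $L(v)\le\inf L+\zeta/d$ satisfies*
$$c\min\{1,\zeta\log d\}\ \le\ \Delta(v)\ \le\ C\min\{1,\zeta\log d\}.$$
*The upper bound holds for all $d\ge2$. If $d\ge d_0$ and $\zeta\log d\le1$, then also $\inf L-L^*=\Theta(\zeta\log^2d/d)$.*

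*Proof.* The excess loss of $v$ obeys the bound of Lemma 4, with a larger constant. If $\zeta\log d\le1$, then $d^{C\zeta}\le e^C$ and Theorem 2 gives the upper bound. Otherwise use $\Delta\le1$.

For $c$ small and $d_0$ large, the excess is at most $\zeta d^{-3/4}$, so Lemma 5 gives the lower bound. Applying this bound and Theorem 2 along a minimizing sequence gives $\inf L-L^*\ge c\zeta\log^2d/d$. Lemma 4 gives the matching upper bound. ∎

In particular, the factor $d/s$ in Theorem 2 is optimal for $\lambda=1$.

Two linked queries share at least $\frac{d-1}2\log\frac1{C\zeta}-\log2$ nats of information (Appendix A.3), which diverges as $\zeta\to0$. In the same limit the optimal embedding approaches a variable with $2d$ values, which carries at most $\log 2d$ nats. Two unrelated queries round to the same vertex with probability at least $1/(2d)$.

### 3.4 Attention networks and non-neighbor sampling

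The network of [8] outputs a weighted average of learned trigram vectors. Let $\mathcal A$ be any class of encoders containing the averages $k^{-1}\sum_iw(t_i)$ for arbitrary tables $w$. These are attention networks with constant scores.

**Corollary 2.** *Fix $d$, let every $\beta_i$ equal a fixed $\beta$, and let $k\to\infty$. If $v_k\in\mathcal A$ and $L(v_k)\le\inf_{\mathcal A}L+o(1)$, then $\Delta(v_k)\to0$.*

Finally, let $\tilde L$ be the loss with $\lambda=1$ and the negative pair conditioned to be non-adjacent.

**Lemma 6.** *Suppose each node is adjacent to a set of mass at most $\rho\le1/d$. Then $\tilde L\le L/(1-\rho)$. Conversely, if $\tilde L(v)\le2$, then setting $v$ to zero on a set of mass at most $C(d\rho)^{1/3}$ yields an encoder $\bar v$ with $L(\bar v)\le\tilde L(v)+C(d\rho)^{1/3}$.*

In AttEST, $\rho\le\epsilon^{d-1}$, so $(d\rho)^{1/3}\le\zeta d^{-2}$ when $d\ge d_0$ and $\zeta\le1$. For $d\ge d_0$, the bounds on $\Delta$ in Theorem 3 therefore also hold for every encoder within $\zeta/(2d)$ of minimizing $\tilde L$.

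## 4 Conclusion

The loss of [8] does not preserve the precision that attention provides. Beyond the threshold $\zeta\asymp1/\log d$, more informative queries bring its minimizer closer to a $2d$-way clustering. The absence of a bias term is essential. With the score $\langle v,v'\rangle-R^2(1-\epsilon^2/2)$ and $\epsilon>0$, the embedding $v=Rp$ fits the noiseless product graph with $\tilde L\to0$ as $R\to\infty$.

Our results concern global near-minimizers, and we have run no experiments. The threshold in Theorem 3 requires queries much longer than those in [8], although Theorems 1 and 2 apply to any training graph. Outside the equality case, a small residual may still be decodable at high numerical precision. Does gradient descent reach the collapsed state, and does early stopping explain why this loss works in practice?

## A Proofs

The subsections below follow those of Section 3.

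### A.1 Minimizers of the loss

*Proof of Lemma 1.* Let $\kappa(x)=xh'(x)/h(x)$. The numerator and denominator vanish at $0$, and the ratio of their derivatives is $1+x/\sinh x$. This ratio decreases strictly from $2$ to $1$, and hence so does $\kappa$.

**Part 1.** The function $\log h(e^y)$ has derivative $\kappa(e^y)$, so it is concave.

**Part 2.** For $x>0$ and $\tau\ne0$,
$$\log\frac{h(x\tau)}{\tau^2h(x)}=\int_{|\tau|}^1\big(2-\kappa(xy)\big)\frac{dy}y\ge0.$$
For $x\ge\frac12$, the integral is at least $(2-\kappa(\frac14))\min\{1-|\tau|,\frac12\}\ge c(1-\tau^2)$.

**Part 3.** Let $g(y)=F(e^y)$ and $x=e^y$. Differentiation gives
$$\frac{g''}g=\frac{\kappa(x)}2\Big(1+\frac x{\sinh x}-\frac{\kappa(x)}2\Big).$$
The right side is positive and continuous, with positive limits at $0$ and $\infty$. So $g''\ge cg$. Consequently $G(z)=g(y+z)+g(y-z)$ is even and convex, with $G''\ge cG\ge2cg(y)$. Integrate twice.

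**Part 4.** Let $R(x)=(e^x-1)/F(x)$. Then $\ell'=-4F'/R$, and the definition of $s$ gives $2\lambda F(s)/d=4/R(s)$. Therefore
$$x\psi'(x)=\frac\lambda dF(s)F(x)\kappa(x)\Big(1-\frac{R(s)}{R(x)}\Big),\qquad \frac{xR'(x)}{R(x)}=\frac x{1-e^{-x}}-\frac{\kappa(x)}2\ge\frac x2 .$$
Thus $\psi$ decreases on $[0,s]$ and increases afterwards.

Since $s\ge\log3>1$, we have $h(s)\ge cs$. On $[s/2,2s]$, Part 2 gives $F(x)\ge F(s)/2$, and the bound on $R'$ gives $|1-R(s)/R(x)|\ge c|\log(x/s)|$. Integrating in $\log x$ proves the claim on this interval. Monotonicity extends it to all $x$. ∎

*Proof of Lemma 2.* Cover $\mathbb R^d$ by finitely many cones in each of which all cosines are at least $\frac12$. Since $\ell(-x)\ge x_+$ and $L<\infty$, each cone $K$ has $(\mathbb E\|v\|1_{v\in K})^2<\infty$. Hence $\mathbb E\|v\|<\infty$, and all terms below are integrable.

By (1), the negative term of $L$ equals $\lambda\log2+\frac\lambda2\|\mathbb Ev\|^2+\lambda\mathbb E_-h(x\tau)$. Since $\operatorname{tr}\Sigma=\mathbb Ef$,
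$$\mathbb E_-[ff'\tau^2]=\|\Sigma\|_F^2=\Big\|\Sigma-\frac{F(s)}dI\Big\|_F^2+\frac{2F(s)}d\mathbb Ef-\frac{h(s)}d.$$
Substitute $2\mathbb Ef=\mathbb E_+(f+f')$ and collect terms to obtain (2). The brackets are nonnegative by Lemma 1 and because $\ell$ is decreasing. The case $aa'=0$ is immediate. ∎

### A.2 Dimension-free stability

*Proof of Lemma 3.* Let $S=I+H-T$. Let $P$ be its spectral projection onto the eigenvalues at least $\frac12$, and let $n=\operatorname{rank}P$. Then
$$\frac{d-n}2\le\operatorname{tr}\big((I-P)(I-S)\big)\le\sqrt{d-n}\,\|H\|_F+\operatorname{tr}T,$$
so $d-n\le4\Gamma$.

Let $S_+$ be the positive part of $S-2I$, so that $S\preceq2I+S_+$. Since $S\preceq I+H$, Weyl's inequality gives
$$\operatorname{tr}S_+\le\operatorname{tr}(SS_+)\le\sum_{\lambda_i(S)>2}(\lambda_i(S)-1)^2\le\Gamma .$$

**Sampling a basis.** Let $W=S^{-1/2}P$, with the inverse taken on the range of $P$. Then $\|W\|^2\le2$ and $\int(Wu)(Wu)^\top d\nu=P$.

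We use the standard facts about projection determinantal processes [11]. The function $\det[\langle Wz_i,Wz_j\rangle]_{i,j\le n}/n!$ is a probability density with respect to $\nu^{\otimes n}$. The one- and two-point intensities of the resulting points are the corresponding $1\times1$ and $2\times2$ determinants. Here these satisfy
$$\|Wu\|^2\le2,\qquad \|Wu\|^2\|Wu'\|^2-\langle Wu,Wu'\rangle^2\le4\big(1-\langle u,u'\rangle^2\big).$$
The second bound holds because $W$ multiplies areas by at most $2$.

For a unit vector $e$, put $b(e)=\int\langle u,e\rangle^2(1-\langle u,e\rangle^2)\,d\nu(u)$. Taking expectations, we find linearly independent unit vectors $z_1,\dots,z_n$ with
$$\sum_{i\ne j}\langle z_i,z_j\rangle^2+\sum_jb(z_j)+\sum_j\langle z_j,S_+z_j\rangle\le8\Gamma .$$
Let $Z$ have columns $z_j$, and let $G=Z^\top Z$. The columns $e_1,\dots,e_n$ of $ZG^{-1/2}$ are orthonormal, and
$$\sum_j\|e_j-z_j\|^2=\|I-G^{1/2}\|_F^2\le\|I-G\|_F^2\le8\Gamma .$$
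Extend them to an orthonormal basis.

**Bounding the error.** For unit vectors $u,e,z$,
$$|\langle u,e\rangle|\sin\angle(u,e)\le|\langle u,z\rangle|\sin\angle(u,z)+|\langle u,z\rangle|\,\|e-z\|+|\langle u,e-z\rangle| .$$
Square this, integrate, and use $S\preceq2I+S_+$. For $j\le n$ we get
$$b(e_j)\le3b(z_j)+12\|e_j-z_j\|^2+18\langle z_j,S_+z_j\rangle+6\langle e_j,S_+e_j\rangle .$$
For $j>n$ we have $b(e_j)\le2+\langle e_j,S_+e_j\rangle$. Hence $\sum_{j\le d}b(e_j)\le C\Gamma$. To finish, integrate the inequality
$$1-\max_j\langle u,e_j\rangle^2\le1-\sum_j\langle u,e_j\rangle^4=\sum_j\langle u,e_j\rangle^2\big(1-\langle u,e_j\rangle^2\big).\qquad∎$$

*Proof of Theorem 2.* Assume $L(v)<\infty$, and put $\delta=d(L(v)-L^*)/(\lambda s)$.

**Norms.** If $x\notin[s/2,2s]$, Lemma 1(4) gives $J\ge c\lambda s/d$. Otherwise Lemma 1(3) and (4) give
$$J\ge c\,\frac{\lambda s}d\big(\log^2(x/s)+\log^2(a/a')\big).$$
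Since $\log(a/s)=\log(x/s)+\frac12\log(a/a')$, equation (2) implies
$$\mathbb E\min\{1,\log^2(a/s)\}\le C\delta .\tag{3}$$
In particular, $\Pr[a<s/2]\le C\delta$.

**Directions.** Define
$$\nu(A)=\frac d{F(s)}\,\mathbb E\big[f\,1_{a\ge s/2}\,1_{u\in A}\big].$$
Its second moment matrix is $I+H-T$, where $H=d\Sigma/F(s)-I$ and $T\succeq0$ is the contribution of $\{a<s/2\}$. The second term of (2) gives $\|H\|_F^2\le Cd\delta$. Also $\operatorname{tr}T\le d\Pr[a<s/2]\le Cd\delta$.

When $a,a'\ge s/2$, Lemma 1(1) and (2) give
$$h(x\tau)-ff'\tau^2\ge c\,ff'\tau^2(1-\tau^2).$$
So the third term of (2) bounds the double integral in Lemma 3 by $Cd\delta$. Thus $\Gamma\le Cd\delta$.

On $\{a\ge s/2\}$ we have $f\ge F(s)/2$. Moreover $\min_{j,\pm}\|u\pm e_j\|^2\le2(1-\max_j\langle u,e_j\rangle^2)$. Lemma 3 therefore yields
$$\mathbb E\Big[1_{a\ge s/2}\min_{j,\pm}\|u\pm e_j\|^2\Big]\le C\delta .$$
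Together with (3), this proves $\Delta(v)\le C\delta$. ∎

### A.3 The collapse threshold in AttEST

*Proof of Lemma 4.* Let $y=B^{-1}\sum_i\beta_it_i$ and $\hat y=y/\|y\|$. Let $\gamma=1040\zeta$, and assume $\gamma\le\frac12$. With $e_i$ the standard basis, define
$$A=\{i:|y_i|\ge(1-\gamma)\|y\|_\infty\},\qquad v=\sqrt s\sum_{i\in A}\operatorname{sgn}(y_i)\,e_i .$$

**Angle between linked queries.** We can write $y=\omega p+\xi/\sqrt B$. Here $\xi$ is standard Gaussian, and $\omega$ is a $\beta_i^2$-weighted average of independent Bernoulli($\alpha_i$) variables. Hoeffding's inequality gives $\Pr[\omega<\frac14]\le e^{-B/8}$. When $\omega\ge\frac14$, we have $\|\hat y-p\|\le8\|\xi\|/\sqrt B$.

Also $\Pr[\|\xi\|>2\sqrt d]\le e^{-d/2}$, $\epsilon\le\zeta$ and $B\ge d$. So the angle $\theta$ between $\hat y$ and $\hat y'$ for a linked pair satisfies
$$\mathbb E\theta^2\le C\zeta^2,\qquad\Pr[\theta>52\zeta]\le4e^{-d/8}.\tag{4}$$
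By rotation invariance, $\hat y$ and $\hat y'$ are the ends of a uniformly placed arc of length $\theta$ on the unit circle of a uniformly random plane $\Pi$. The plane is independent of $\theta$.

**Most planes are good.** Call $\Pi$ good if $\|\cdot\|_\infty$ varies by at most a factor of $10$ on its unit circle. We claim that this fails with probability at most $Cd^{-5}$. Take $\Pi$ to be the column span of a $d\times2$ Gaussian matrix.

- All rows have squared norm at most $12\log d$, except with probability $d^{-5}$.
- Each of eight equal sectors of $\mathbb R^2$ contains a row of squared norm at least $\log d$, except with total probability $8e^{-\sqrt d/8}$.
- The condition number is at most $2$, except with probability $Ce^{-cd}$.

On these events the factor is at most $\sqrt{12}\cdot\sqrt2\cdot2<10$.

**Positive term.** Suppose $\Pi$ is good and $\theta\le52\zeta$. Then $\|\hat y-\hat y'\|_\infty\le\frac\gamma2\|\hat y'\|_\infty$. So the index of the largest $|y_i|$ lies in $A\cap A'$, and no index of $A\cap A'$ changes sign. Hence $\langle v,v'\rangle\ge s$.

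The same conclusion holds whenever no coordinate changes sign along the arc and the index of the largest absolute value stays fixed. The circle almost surely has at most $2d$ sign changes. It has at most $2d$ changes of that index, because the $2d$ cones on which a given signed coordinate is largest are convex. Given $\Pi$ and $\theta$, the arc meets one of these points with probability at most $4d\theta/2\pi\le d\theta$.

By (4) and Cauchy–Schwarz,
$$\Pr[\langle v,v'\rangle<s]\le d\,\mathbb E\big[\theta\,(1_{\Pi\text{ not good}}+1_{\theta>52\zeta})\big]\le C\zeta d^{-4}.$$
Since always $\langle v,v'\rangle\ge-sd$, the positive term is at most $\ell(s)+C\zeta s/d^3$.

**Negative term.** By symmetry, $\mathbb Ev=0$. For independent queries, let $N=|A\cap A'|$, and let $D$ be the indicator that their largest coordinates in absolute value have the same index. The function $h$ is even, increasing on $[0,\infty)$ and $\frac12$-Lipschitz. So
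$$h(\langle v,v'\rangle)\le h(s)D+\frac s2(N-D),\qquad \mathbb ED=\frac1d,\qquad\mathbb EN=\frac{(\mathbb E|A|)^2}d .$$

To bound $\mathbb E|A|$, we may replace $y$ by a standard Gaussian vector $g$, since $\hat y$ is uniform. Let $Q(x)=\Pr[|g_1|>x]$. Craig's formula
$$Q(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}\,d\phi$$
and Jensen's inequality give $Q(rx)\le Q(x)^{r^2}$ for $0<r\le1$. With $M=\max_{i\ge2}|g_i|$, we have $\mathbb EQ(M)=1/d$. Hence
$$\mathbb E|A|=d\,\mathbb EQ((1-\gamma)M)\le d\,\big(\mathbb EQ(M)\big)^{(1-\gamma)^2}\le d^{2\gamma}.$$
Altogether,
$$L(v)-L^*\le\frac s{2d}(d^{4\gamma}-1)+\frac{C\zeta s}{d^3}.$$
The lemma follows from $d^{4\gamma}-1\le4\gamma d^{4\gamma}\log d$ and $s\le3\log d$. ∎

The information bound in Section 3.3 also follows from (4). The event $\{\theta\le C\zeta\}$ has probability at least $\frac12$ for a linked pair, and at most $(C\zeta)^{d-1}$ for an independent pair. Apply the data processing inequality to this event.

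*Proof of Lemma 5.* Let $\Phi$ be the standard normal distribution function, and let $\mu$ be the uniform measure on the sphere. We use two standard facts.

First, a query is a randomized function of the Gaussian vector $(\beta_ip+\xi_i)_{i\le k}$. By the Neyman–Pearson lemma, for every set $K$ of queries,
$$\Pr[q\in K\mid p']\ge\Phi\Big(\Phi^{-1}\big(\Pr[q\in K\mid p]\big)-\sqrt B\,\|p-p'\|\Big).\tag{5}$$
Second, by [2], the geodesic $r$-neighborhood $U^r$ of a subset $U$ of the sphere satisfies
$$\mu(U^r)\ge\Phi\big(\Phi^{-1}(\mu(U))+r\sqrt{d-2}\big).\tag{6}$$
All estimates below hold for $d\ge d_0$.

**Cores.** Fix a basis attaining $\Delta(v)$. Let $K_1,\dots,K_{2d}$ be the disjoint sets of queries for which $v/\sqrt s$ is within $0.1$ of the respective vertex. Their complement has mass $\delta\le100\Delta(v)$.

If a linked pair lies in two different cores, then $x\tau\le0.21s$ and $x\ge0.81s$. So $J\ge\ell(0.21s)-\ell(0.81s)\ge d^{-1/4}$. By (2), the probability $\eta$ of this event satisfies
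$$\eta\le\zeta d^{-1/2}.$$
Two queries in the same core have inner product at least $0.79s$. Thus
$$\Pr[K_j]^2\,h(0.79s)\le\mathbb E_-h(x\tau)\le L(v)-\log2\le2d^{-3/4},$$
which gives $\Pr[K_j]\le d^{-3/8}$.

**Cells cover most of the sphere.** Put $g_j(p)=\Pr[q\in K_j\mid p]$ and $U_j=\{p:g_j(p)>\frac12\}$. The $U_j$ are disjoint, and $\mu(U_j)\le2d^{-3/8}$.

By Markov's inequality, $\sum_jg_j(p)>\frac34$ outside a set of measure $4\delta$. If such a $p$ lies in no $U_j$, the cores can be split into two groups, each of conditional probability at least $\frac18$. By (5) and $\epsilon\sqrt B\le1$, a linked pair then lies in different cores with conditional probability at least $c$. Hence
$$\sum_j\mu(U_j)\ge1-4\delta-C\eta .\tag{7}$$

**Enlarged cells barely overlap.** Let $w=\frac13\sqrt{\log d}$, and let $N_j$ be the geodesic $w/\sqrt B$-neighborhood of $U_j$. For $p\in N_j$ and $\|p'-p\|\le\epsilon$, (5) shows that both $g_j(p)$ and $g_j(p')$ are at least $\Phi(-w-1)\ge d^{-1/8}$.

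Let $n(p)$ count the sets $N_j$ that contain $p$. Then
$$\eta=\mathbb E\sum_{i\ne j}g_i(p)g_j(p')\ge d^{-1/4}\,\mathbb E[n(n-1)].$$
Since $n\le1+n(n-1)$,
$$\sum_j\mu(N_j)\le1+\zeta d^{-1/4}.\tag{8}$$

**Every cell expands.** If $\mu(U_j)>0$, write $\mu(U_j)=\Phi(-z)$, so that $z\ge\frac12\sqrt{\log d}$. Let $b=w\sqrt{(d-2)/B}$. Then $0.3\,\zeta\sqrt{\log d}\le b\le z$. Using (6) and $\Phi'(z)\ge z\Phi(-z)$,
$$\mu(N_j)\ge\Phi(-z)+b\,\Phi'(z)\ge(1+X)\,\mu(U_j),\qquad X=\tfrac17\zeta\log d .$$
Combining this with (7) and (8) gives
$$4\delta+C\eta\ge\frac{X-\zeta d^{-1/4}}{1+X}\ge\frac14\min\{1,X\}.$$
Finally, $C\eta\le C\zeta d^{-1/2}\le\frac18\min\{1,X\}$. So $\delta\ge\frac1{32}\min\{1,X\}$, and the lemma follows from $\delta\le100\Delta(v)$. ∎

### A.4 Attention networks and non-neighbor sampling

*Proof of Corollary 2.* Let $V(p)$ be $\sqrt s$ times the signed standard basis vector nearest to $p$. Given $\delta>0$, choose an odd polynomial map $P$ with $\|P-V\|_{L^2(\mu)}\le\delta$.

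Define the table $w$ by replacing each monomial $p^m$ of $P$ with $\mathrm{He}_m(t)/(\bar\alpha\beta^{|m|})$. Here $\mathrm{He}_m$ is the multivariate Hermite polynomial and $\bar\alpha=k^{-1}\sum_i\alpha_i$. For $m\ne0$,
$$\mathbb E[\mathrm{He}_m(t_i)\mid p]=\alpha_i\beta^{|m|}p^m .$$
So $v=k^{-1}\sum_iw(t_i)$ has conditional mean $P(p)$ and conditional variance $O(1/k)$.

Since $\ell$ is 1-Lipschitz, Cauchy–Schwarz shows that $L(v)$ is within $O(\delta)+o(1)$ of the loss of $V(p)$. That loss tends to $L^*$, because $\epsilon\le B^{-1/2}\to0$. Hence $\inf_{\mathcal A}L\to L^*$, and Theorem 2 applies. ∎

*Proof of Lemma 6.* The first claim holds because $\ell\ge0$. For the second, assume $\rho>0$. Put $R=(\sqrt d/\rho)^{1/3}$, and let $m=\Pr[\|v\|>R]$.

Independent, identically distributed unit vectors satisfy $\mathbb E\tau_+\ge\frac12(\mathbb E\tau+\mathbb E\tau^2)\ge\frac1{2d}$. Apply this within $\{\|v\|>R\}$, and discard the adjacent pairs, which have mass at most $\rho m$. This gives
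$$2\ge\tilde L(v)\ge R^2\Big(\frac{m^2}{2d}-\rho m\Big).$$
Hence $m\le4d\rho+3\sqrt d/R\le C(d\rho)^{1/3}$.

Set $\bar v=v\,1_{\|v\|\le R}$. A pair with a modified endpoint costs $\log2$, and an adjacent negative pair costs at most $R^2+1$. Therefore
$$L(\bar v)\le\tilde L(v)+4m\log2+\rho(R^2+1)\le\tilde L(v)+C(d\rho)^{1/3}.\qquad∎$$
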